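# MINIMAX $L_p$-NORM ESTIMATION OF REGRESSION AND HETEROSKEDASTICITY OF A BOUNDED RESPONSE: THE VALUE OF KNOWING THE DISTRIBUTION OF THE REGRESSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the heteroskedastic model $Y=\mu(X)+\varepsilon$ the distribution $\lambda$ of the regressor is sometimes known. This paper asks how many further observations make up for not knowing it. We take $|Y|\le1$ and the risk $\int E|\hat\theta-\theta|^pd\lambda$, $1\le p<\infty$. Whether $\lambda$ is known or not, the worst case is taken over all absolutely continuous $\lambda$ on $\mathbb R^d$.

Let $\mu$ range over an arbitrary class of measurable functions bounded by $1/2$. Apart from constants and powers of $\log(1/r)$, a risk $r$ attainable from $n$ observations with $\lambda$ known is attainable from $n^\gamma$ observations with $\lambda$ unknown, where
$$\gamma=\max\{1,\ 2p/(p+4)\}.$$
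No smaller exponent serves for all classes. Thus knowledge of $\lambda$ can save a power of the sample size if and only if $p>4$. For the heteroskedasticity $\sigma^2(x)$ in dominated models, the corresponding exponent is $2$ for every $p$. No continuity, convexity or entropy condition is used.

## 1. INTRODUCTION

Consider a real response $Y$ and a regressor $X$ in $\mathbb R^d$ with distribution $\lambda$. Write $\mu(x)=E(Y|X=x)$ and $\sigma^2(x)=\operatorname{var}(Y|X=x)$. Greblicki and Krzyżak (1980) and Johnston (1982) studied kernel estimators of $\mu$ that use a known density of $X$. Singh (1991) examined such estimators of both $\mu$ and $\sigma^2$ in every $L_p$-norm, without continuity assumptions. However, $L_p$-consistent estimators of $\mu$ also exist when $\lambda$ is unknown (Stone (1977), Devroye and Wagner (1980)). One may therefore ask what the knowledge is worth, and whether the answer depends on $p$ and on the function estimated.

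The question has been studied mainly for classification. Knowledge of $\lambda$ can be decisive on a restricted family of distributions (Dudley et al. (1994)), but it does not improve the classical minimax rates when all distributions are allowed (see Ben-David et al. (2008) and Göpfert et al. (2019)). Recently Dughmi and Pour (2026) compared a classifier ignorant of $\lambda$ with guarantees that can be certified from the regressors alone. They showed that squaring the sample size is sufficient and essentially necessary.

For regression, general bounds are available in terms of entropy or combinatorial dimension, for example in Bartlett and Long (1998), Yang and Barron (1999) and Rakhlin et al. (2017). These are chiefly for absolute or squared error, and they give matching rates under growth conditions on the class. For variance estimation, Kong and Valiant (2018) showed that order $\sqrt D$ observations suffice in a linear model with $D$ regressors of known covariance, and that an unknown covariance makes the problem harder. Aronow and Lopatto (2026) found the minimax exponent for a constant variance with a Hölder regression and an unknown rough density. We know of no earlier determination of the value of $\lambda$ for arbitrary classes and all $p$.

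In this note we determine that value, up to logarithms, for a bounded response with $|\mu|\le1/2$ and the worst case over all densities of $X$. The main finding is a change at $p=4$. Up to that point $\lambda$ is worth at most logarithmic factors, and beyond it $\lambda$ can turn $n$ observations into the equivalent of $n^{2p/(p+4)}$. A simpler companion result gives $n^2$ for $\sigma^2$.

The number four arises as follows. A statistician ignorant of $\lambda$ can treat the observed regressors as a population, whose distribution is then known. A sample from this population would visit some points twice, and the second responses are not available. Given a pilot estimate $g$, we show that what repeated responses say about $\mu-g$ to first order can be recovered from single responses. What remains is a signal of size $(\mu-g)^2$, which carries information $(\mu-g)^4$. The loss $|\mu-g|^p$ dominates this just when $p\le4$.

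Section 2 contains the definitions. Section 3 gives the upper and lower bounds for regression (Theorems 3.1 and 3.2), the bounds for heteroskedasticity (Theorem 3.3), and lower bounds for models that do not vary with the sample size (Theorem 3.4). Section 4 discusses the scope of the results and the sources of the methods.

## 2. NOTATIONS, DEFINITIONS AND RISKS

Throughout, $|Y|\le1$, $1\le p<\infty$, and $\gamma=\max\{1,2p/(p+4)\}$. The letters $c,C,C_0,C_1$ denote positive constants depending only on $p$. As in Singh (1991), $\{u\}_b$ is the retraction of $u$ to $[-b,b]$, taken coordinatewise for vectors.

A *model* is a nonempty set of conditional distributions $Q=(Q_x)$ of $Y$ given $X=x$. It is *dominated* if all the $Q_x$ have densities with respect to one $\sigma$-finite measure $\nu$. Let $\theta=\theta_Q$ stand for $\mu$ or $\sigma^2$.

**Definition.** For estimators $\hat\theta$ based on $n$ independent copies of $(Y,X)$, put
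$$K_n(\theta)=\sup_\lambda\inf_{\hat\theta}\sup_Q\int E|\hat\theta-\theta|^pd\lambda,\qquad U_n(\theta)=\inf_{\hat\theta}\sup_\lambda\sup_Q\int E|\hat\theta-\theta|^pd\lambda ,$$
where $\lambda$ runs over all absolutely continuous distributions on $\mathbb R^d$.

These are the minimax risks with $\lambda$ known and unknown. Both are nonincreasing in $n$, and $K_n\le U_n$.

A *regression class* $\mathcal F$ is any nonempty set of Borel functions from $\mathbb R^d$ to $[-1/2,1/2]$. Its model consists of all $Q$ with $\mu\in\mathcal F$. Replacing $Y$ by a random sign with conditional mean $Y$ preserves $\mu$, and randomization does not lower a convex risk. Hence $K_n(\mu)$ and $U_n(\mu)$ equal those of the dominated submodel in which $Y=\pm1$, and we work with that submodel. Estimators of $\mu$ and $\sigma^2$ are retracted to $[-1/2,1/2]$ and $[0,1]$, so every loss is at most one.

For a random variable $\xi$, an observation $S$ and events $A,A'$, let
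$$B(\xi|S)=\inf_h E|\xi-h(S)|^p,\qquad \operatorname{aff}_S(A,A')=E\min\{P(A|S),P(A'|S)\}.$$

A *finite problem* on $M$ sites is a finite set of parameters. Each parameter specifies a distribution $Q_i$ and a target $\theta_i$ at every site $i=1,\dots,M$. The problem has *property* $(n,r)$ if
$$\sum_i w_iB(\theta_i|S)\le r$$
for every prior and every probability vector $w$. Here $S$ consists of $n$ pairs $(J,Y)$, independent given the parameter, with $J\sim w$ and $Y\sim Q_J$. The *leave-one-out risk* under a prior is
$$\mathcal L=M^{-1}\sum_iB(\theta_i|Y_j,\ j\ne i),$$
where the $Y_j\sim Q_j$ are independent given the parameter.

In a *finite regression problem* the parameter is a vector $f\in[-1/2,1/2]^M$, the target is $f_i$, and $Y_i$ is a sign with mean $f_i$. On $\mathbb R^M$ we write $|u|_p^p=M^{-1}\sum|u_i|^p$ and $\langle u,v\rangle=M^{-1}\sum u_iv_i$.

## 3. THE COMPARISON OF THE $L_p$-NORM RISKS

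**Theorem 3.1.** *Let $\mathcal F$ be any regression class. In* (a) *and* (b) *suppose that $K_n(\mu)\le r$, where $0<r\le1/3$, and put $\ell=\log(1/r)$.*

(a) *If $p\ge2$, then $U_N(\mu)\le Cr$ for all $N\ge Cn^\gamma\ell$.*

(b) *If $1\le p<2$, then $U_N(\mu)\le C\ell^pr$ for all $N\ge Cn\ell^7$.*

(c) *If $2\le p\le4$ and $K_n(\mu)=O(n^{-s})$ for some $s>0$, then $U_n(\mu)=O(n^{-s})$.*

For $p\le4$ the exponent $1$ cannot be lowered, since both risks have order $n^{-p/2}$ for the class of constants. The next theorem shows that $\gamma$ cannot be lowered for $p>4$.

**Theorem 3.2.** *Let $p>4$ and $2\le n\le N$. There is a finite regression class with*
$$K_n(\mu)\le C\left(\frac{\sqrt N\log n}{n}\right)^{p/2},\qquad U_N(\mu)\ge \frac cN .$$
*In particular $U_N(\mu)\ge c\,(n^\gamma/N)^{(p+4)/4}(\log n)^{-p/2}K_n(\mu)$.*

**Theorem 3.3.** (a) *In every dominated model, $U_N(\sigma^2)\le2K_n(\sigma^2)$ for $N\ge n(n+1)$. The same holds for $\mu$ in every regression class.*

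(b) *For each $N\ge1$ there is a finite homoskedastic model, with $Y=\pm1$, in which $U_N(\sigma^2)\ge c$ while $K_n(\sigma^2)\le2\exp(-cn/\sqrt N)$ for all $n$.*

**Theorem 3.4.** (a) *For $p>4$ there is a countable regression class such that, with $N=\lfloor n^\gamma/\log^6n\rfloor$,*
$$\limsup_{n\to\infty}U_N(\mu)/K_n(\mu)=\infty .$$

(b) *For $p\ge1$ there is a countable homoskedastic model, with $Y=\pm1$, in which the same holds for $\sigma^2$ with $N=\lfloor n^2/\log^7n\rfloor$.*

The proofs rest on seven lemmas. The first passes to finite problems.

**Lemma 3.1.** *Let the model be dominated.*

(a) *$U_N$ is the supremum of the Bayes risks over finitely supported priors on pairs $(\lambda,Q)$.*

(b) *Suppose $K_n\le r$, and fix finitely many $Q$. For almost every $(x_1,\dots,x_M)$, the finite problem $Q_i=Q_{x_i}$, $\theta_i=\theta_Q(x_i)$ has property $(n,r)$.*

(c) *Fix a prior as in* (a) *and draw $N+M$ pairs. Use the last $M$ regressors as sites. Compute $\mathcal L$ under the posterior of $Q$ given these sites and the first $N$ pairs. Then the Bayes risk for $N+M-1$ observations is $E\mathcal L$.*

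**Proof.** (a) The minimax theorem of Fan (1953) allows infimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second. Regard an estimator as a function of the sample and of $x$. The estimators then form a convex weak\*-compact subset of $L_\infty((\nu\times\mathrm{Leb})^N\times\mathrm{Leb})$. Each risk is convex and continuous on $L_p(P)$ for a probability $P$ dominated by this measure, and so it is weak\* lower semicontinuous. The average risk is affine in the prior.

(b) The map $x\mapsto(\theta_Q(x),dQ_x/d\nu)_Q$ is measurable into a finite product of copies of the separable space $\mathbb R\times L_1(\nu)$. So for almost every $x$, each neighborhood of the image of $x$ has a preimage of positive Lebesgue measure. Given such points $x_i$ and $\eta>0$, choose disjoint sets $A_i$ of finite positive measure on which the map is within $\eta$ of its value at $x_i$.

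Let $\lambda$ spread mass $w_i$ uniformly on $A_i$. Its Bayes risk is at most $r$ for every prior. Replacing $Q_x,\theta_Q(x)$ on $A_i$ by $Q_{x_i},\theta_Q(x_i)$ changes any risk by at most $(n+p)\eta$. After the replacement, positions within the $A_i$ carry no information. Let $\eta\to0$.

(c) The last $M$ pairs are exchangeable. Hence any one of their regressors may serve as the point of evaluation, with the other pairs as observations. □

**Lemma 3.2.** *Let $p>1$ and let $\xi$ take finitely many values. If*
$$\operatorname{aff}_S(\xi\le s,\xi\ge t)\le2\operatorname{aff}_T(\xi\le s,\xi\ge t)\quad\text{for all }s<t,$$
*then $B(\xi|S)\le2^{p+1}B(\xi|T)$.*

**Proof.** For a distribution of $\xi$ put
$$\Phi=p(p-1)\iint_{s<t}(t-s)^{p-2}\min\{P(\xi\le s),P(\xi\ge t)\}\,ds\,dt .$$
The weight $p(p-1)(t-s)^{p-2}$ integrates to $(b-a)^p$ over $a\le s<t\le b$.

Let $m$ be a median. The minimum equals $P(\xi\ge t)$ when $m\le s$, and $P(\xi\le s)$ when $t\le m$. Thus $\Phi\ge E|\xi-m|^p$.

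For any $z$, bound the minimum by $P(\xi\le s)$ when $s+t\le2z$, and by $P(\xi\ge t)$ otherwise. In the first case $\xi\le s$ implies $\xi\le s<t\le2z-\xi$, and the second case is symmetric. Thus $\Phi\le2^pE|\xi-z|^p$.

Apply the first bound conditionally on $S$ and the second conditionally on $T$, and take expectations. □

In Lemmas 3.3 to 3.6 we fix a finite regression problem with property $(n,r)$ and a vector $g\in[-1/2,1/2]^M$. The prior is arbitrary.

For the next two lemmas assume $p\ge2$, $r\ge e^{-n}$ and $M\ge256n$. Put $a=4n/M\le1/64$ and $\tau_j=4(4a)^j/j!$ for $j\ge2$, so that $\sum_{j\geq2}\tau_j\le64a^2<1$. Define the following observations, all independent given $f$.

- $V_i$ equals $Y_i$ with probability $1/4$ and is blank otherwise.
- For each $j\ge2$, with probability $\tau_j$, $Z_i$ consists of $j$ and a sign with mean $(f_i-g_i)^j$. It is blank with the remaining probability.

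A sign with mean $u$ has Kullback–Leibler divergence at most $u^2$ from a fair sign. So the divergence of the law of $Z=(Z_i)$ at $f$ from its law at $g$ is at most
$$\kappa(f)=2^{10}\,n^2M^{-1}|f-g|_4^4. \tag{3.1}$$

**Lemma 3.3.** $M^{-1}\sum_iB(f_i|V,Z)\le2^{p+2}r$.

**Proof.** Let $W_i$ consist of a Poisson($a$) number of independent signs with mean $f_i$, independently over sites. The total number is Poisson($4n$), and it is below $n$ with probability at most $e^{-n}$. Property $(n,r)$ with uniform $w$ gives
$$M^{-1}\sum_iB(f_i|W)\le r+e^{-n}\le2r. \tag{3.2}$$
We claim that, for every prior and every function $\xi$ of $f$,
$$E\operatorname{var}(\xi|V,Z)\le E\operatorname{var}(\xi|W). \tag{3.3}$$

First consider one site. Assume $E\xi=0$ and put $c_j=E\{\xi(f_i-g_i)^j\}$. When $f_i=u$, a string $y$ of $k$ signs has probability
$$q_u(y)=e^{-a}\frac{a^k}{k!}\prod_{l\le k}\frac{1+uy_l}2 .$$
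For $|u|,|v|\le1/2$ we have $q_u(y)\ge3^{-k}q_{g_i}(y)$. Summation over all strings gives
$$\sum_y3^k\frac{q_u(y)q_v(y)}{q_{g_i}(y)}=\exp\left\{2a+\frac{3a(u-g_i)(v-g_i)}{1-g_i^2}\right\}.$$
Expanding the exponential, and using $1-g_i^2\ge3/4$ and $e^{2a}\le2$, we obtain
$$\operatorname{var}E(\xi|W_i)=\sum_y\frac{(E\,\xi q_{f_i}(y))^2}{E\,q_{f_i}(y)}\le2\sum_{j\ge1}\frac{(4a)^j}{j!}c_j^2\le\frac12\Big(\frac{c_1^2}4+\sum_{j\ge2}\tau_jc_j^2\Big).$$
For any sign $\zeta$ we have $\operatorname{var}E(\xi|\zeta)\ge(E\xi\zeta)^2$. Hence $\operatorname{var}E(\xi|V_i)\ge c_1^2/4$ and $\operatorname{var}E(\xi|Z_i)\ge\sum\tau_jc_j^2$. Since $\operatorname{var}E(\xi|V_i,Z_i)$ is at least each of these, (3.3) holds for one site.

Now replace $W_i$ by $(V_i,Z_i)$ one site at a time. Conditioning on the observations at the other sites changes only the prior, so (3.3) follows in general.

Let $A,A'$ be disjoint events determined by $f$, not both null. Apply (3.3) to $\xi=1_A$ and the prior conditioned on $A\cup A'$. For any observation $S$, the resulting mean conditional variance, multiplied by $P(A\cup A')$, is
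$$E\,\frac{P(A|S)P(A'|S)}{P(A|S)+P(A'|S)} .$$
This lies between $\frac12\operatorname{aff}_S(A,A')$ and $\operatorname{aff}_S(A,A')$. Therefore $\operatorname{aff}_{(V,Z)}\le2\operatorname{aff}_W$, and Lemma 3.2 with (3.2) completes the proof. □

**Lemma 3.4.** *Under the same assumptions,*
$$\mathcal L\le Cr+C(n/M)^2E|f-g|_4^4, \tag{3.4}$$
$$\mathcal L\le Cr+P\big(|f-g|_4^4>2^{-13}M/n^2\big). \tag{3.5}$$

**Proof.** Let $\omega$ be an independent uniform permutation of the sites. For $0\le j<M$ put
$$T_j=(\omega,Y_{\omega(1)},\dots,Y_{\omega(j)}),\qquad b_j=B(f_{\omega(j+1)}|T_j,Z).$$
Thus $b_j$ is the Bayes risk at a random site, given $Z$ and the responses at $j$ other random sites. It is nonincreasing in $j$.

Under $V$ a given site is blank with probability $3/4$. Independently, by Markov's inequality, at most $m=\lfloor M/2\rfloor$ other sites are revealed with probability at least $1/2$. So Lemma 3.3 gives
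$$b_j\le\tfrac83\,2^{p+2}r\qquad(m\le j<M). \tag{3.6}$$

Write $I$ for mutual information. By the chain rule, data processing and (3.1),
$$\sum_{j<M}I(Z;Y_{\omega(j+1)}|T_j)\le I(Z;f)\le E\kappa(f).$$
Hence some term with $j\ge m$ is at most $2E\kappa(f)/M$. For this $j$, let $\bar f$ and $\bar f_Z$ be the conditional means of $f_{\omega(j+1)}$ given $T_j$ and given $(T_j,Z)$. They are also the conditional means of the sign $Y_{\omega(j+1)}$. Since $p\ge2$, Pinsker's inequality gives
$$E|\bar f-\bar f_Z|^p\le E(\bar f-\bar f_Z)^2\le4E\kappa(f)/M .$$
By Jensen's inequality $E|f_{\omega(j+1)}-\bar f_Z|^p\le2^pb_j$. As $\mathcal L\le E|f_{\omega(j+1)}-\bar f|^p$, we obtain (3.4).

For (3.5), suppose first that $\kappa\le1/8$ on the support of the prior. By Pinsker's inequality every law of $Z$, and so every mixture of these laws, is within total variation $1/4$ of the law at $g$. Let $S=(Y_j)_{j\ne i}$, and let $A,A'$ be events determined by $f$. The laws of $Z$ given $(S,A)$ and given $(S,A')$ are then within $1/2$ of each other. Therefore $\operatorname{aff}_S(A,A')\le2\operatorname{aff}_{(S,Z)}(A,A')$. Lemma 3.2 and (3.6) give $\mathcal L\le2^{p+1}b_{M-1}\le Cr$.

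For a general prior, use the Bayes rules of the prior conditioned on $\kappa\le1/8$, and bound the loss by one elsewhere. □

For $p<2$ the step using Pinsker's inequality is too weak, and we use the freedom to choose $w$. In the next two lemmas let $1\le p<2$, $0<r\le1/3$, and
$$\ell=\log(1/r),\qquad\delta=10^{-4},\qquad\eta=\delta/(3\ell),\qquad\rho_0=(160r)^{1/p}/\eta .$$
Let $\mathcal U$ be the set of vectors $u=f-g$, and let $\mathcal U_\rho=\{u\in\mathcal U:|u|_p\le\rho\}$.

**Lemma 3.5.** *Let $\rho_0\le\rho\le b\le1$. If $m$ members of $\mathcal U_\rho$ have retractions $\{u\}_b$ at pairwise distances greater than $\eta\rho$ in $|\cdot|_p$, then*
$$\log m\le C\ell^2nb^{2-p}\rho^p .$$

**Proof.** Assume $m\ge2$. Draw $t=\lceil128(b/(\eta\rho))^p\log m\rceil$ sites uniformly with replacement.

For each pair $u,v$, Chernoff's bound shows that the sample mean of $|\{u\}_b-\{v\}_b|^p$ is below $(\eta\rho)^p/2$ with probability at most $m^{-4}$. Call $u$ good if the sample mean of $|u|^p$ is at most $8\rho^p$. Two applications of Markov's inequality show that more than $m/2$ vectors are good with probability at least $3/4$. So we can fix a sample in which this holds and every pair has sample mean at least $(\eta\rho)^p/2$.

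Put $L=C_0\ell/\eta$. For a good $u$, the set of draws at which $|u|>Lb$ has size at most
$$k=8t\{\rho/(Lb)\}^p\le\frac{2048\log m}{C_0\ell}.$$
There are at most $(et/k)^k$ such sets, and $\log(et/k)\le2\log L+\ell$. For $C_0$ large their number is therefore at most $m^{1/10}$. Consequently $m'\ge\sqrt m$ good vectors share the same set. (When $m<1024$ only one set is possible.)

Delete this set, and let $w$ be the empirical distribution of the remaining draws. For $C_0$ large at most half of the draws are deleted. Their contribution to each pairwise sample mean is at most $32(\rho/L)^p\le(\eta\rho)^p/4$. So any two of the $m'$ vectors satisfy
$$\sum w_i|u_i-v_i|^p\ge(\eta\rho)^p/4\ge40r,\qquad\sum w_iu_i^2\le16(Lb)^{2-p}\rho^p .$$

Give these vectors the uniform prior and draw $n$ observations under $w$. By property $(n,r)$ and Markov's inequality, the parameter nearest to the Bayes estimate in $L_p(w)$ is wrong with probability at most $1/10$. Since $m'\ge2$, Fano's inequality shows that the mutual information is at least $0.9\log m'-0.33\ge0.4\log m'$. Comparison with the law at $g$ bounds it above by $\frac43n\cdot16(Lb)^{2-p}\rho^p$. Finally $L^{2-p}\le L\le C\ell^2$. □

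**Lemma 3.6.** *If $M\ge Cn\ell^6$, then $\mathcal L\le\frac14E|f-g|_p^p+C\ell^pr$.*

**Proof.** We may assume $\rho_0\le1$. We construct a family of test vectors and then fit the responses on that family.

Fix $\rho=2^{-J}\in[\rho_0,1]$ with $J$ an integer, and note that $J+1\le3\ell$. For $0\le j\le J$ put $b_j=2^j\rho$, and choose a maximal $\eta\rho$-separated subset of $\{\{u\}_{b_j}:u\in\mathcal U_\rho\}$. For $u\in\mathcal U_\rho$ let $u^{(j)}$ be a member of this subset within $\eta\rho$ of $\{u\}_{b_j}$. Define
$$s_{-1}(u)=0,\qquad s_j(u)=u^{(0)}+\sum_{i=1}^j\big(u^{(i)}-\{u^{(i)}\}_{b_{i-1}}\big).$$
The map $z\mapsto z-\{z\}_b$ is 1-Lipschitz. So the $i$th summand is within $\eta\rho$ of $\{u\}_{b_i}-\{u\}_{b_{i-1}}$, and
$$|u-s_J(u)|_p\le(J+1)\eta\rho\le\delta\rho. \tag{3.7}$$
The coordinates of $s_j(u)$ are bounded by $b_j$. They differ from those of $s_{j-1}(u)$ on a fraction at most $(2\rho/b_j)^p$ of the sites.

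Let $\psi(z)=\operatorname{sgn}(z)|z|^{p-1}$, taken coordinatewise. The test vectors of level $(\rho,j)$ are
$$h=\psi\big(s_j(u)-s_j(v)\big)-\psi\big(s_{j-1}(u)-s_{j-1}(v)\big),\qquad u,v\in\mathcal U_\rho .$$
They satisfy $|h|_2^2\le Cb_j^{p-2}\rho^p$. By Lemma 3.5 there are at most $e^{H}$ of them, where $H=C\ell^3nb_j^{2-p}\rho^p$. If $H<\log2$, all the separated subsets involved are singletons and every such $h$ is zero.

Let the $e_i$ be independent fair variables in $\{0,1\}$, and put $y_i=2e_i(Y_i-g_i)$. Given $f$, the $y_i$ are independent, bounded by $3$, and have means $u_i=f_i-g_i$. Call $v\in\mathcal U$ feasible if
$$|\langle y-v,h\rangle|\le\eta\rho^p$$
for every test vector $h$ of every level $(\rho,j)$. By Hoeffding's inequality, the true $u$ violates a given constraint with probability at most $2\exp\{-cMH/(n\ell^5)\}$. There are at most $9\ell^2$ levels, and only those with $H\ge\log2$ matter. So for $M\ge Cn\ell^6$ the true $u$ is feasible with probability at least $1-r$.

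Let $\hat u$ be a feasible vector of least $|\cdot|_p$-norm, or zero if there is none. Suppose $u$ is feasible, and let $\rho$ be the least power of two with $\rho\ge\max(|u|_p,\rho_0)$. Then $u,\hat u\in\mathcal U_\rho$.

Put $z=s_J(u)-s_J(\hat u)$, so that $|z|_p\le4\rho$. The vector $\psi(z)$ is a sum of $J+1$ test vectors. Feasibility, (3.7) and Hölder's inequality give
$$|z|_p^p=\langle z,\psi(z)\rangle\le2\delta\rho^p+2\delta\rho(4\rho)^{p-1}\le10\delta\rho^p .$$
Thus $|\hat u-u|_p\le(2\delta+\sqrt{10\delta})\rho\le\rho/16$, and so
$$E|\hat u-u|_p^p\le\tfrac18E|f-g|_p^p+\rho_0^p+r .$$
On the event $e_i=0$, which has probability $1/2$, the estimate $g_i+\hat u_i$ does not use $Y_i$. Hence $\mathcal L$ is at most twice this bound. □

We turn to the examples. Let $t\ge2$ be an integer, let $0<\alpha\le\Delta\le1/2$, and let $q\ge2t^2$ be prime. Partition $\mathbb R^d$ into Borel cells of positive measure: one cell $D_0$, and a cell $D_{a,b}$ for each pair $(a,b)$ in the field with $q$ elements. For a polynomial $\pi$ of degree less than $t$ over that field, let $G_\pi=\bigcup_aD_{a,\pi(a)}$. Define
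$$f_\pi=\Delta\ \text{ on }D_0,\qquad f_\pi=\alpha\ \text{ on }G_\pi,\qquad f_\pi=-\alpha\ \text{ elsewhere}.$$
Consider the model in which $Y=\pm1$ and $\mu$ is zero or one of the $f_\pi$. Here $\sigma^2=1-\mu^2$.

**Lemma 3.7.** (a) *For every known $\lambda$ there is a test of $\mu=0$ against all the $f_\pi$, based on $n$ observations, whose error probabilities are at most $2\exp(-cn\alpha^2/\sqrt t)$.*

(b) *$U_{t-1}(\mu)\ge c\Delta^p/t$ and $U_{t-1}(\sigma^2)\ge c\alpha^{2p}$.*

**Proof.** (a) It suffices to obtain errors at most $1/4$ from $m=\lceil C\sqrt t/\alpha^2\rceil$ observations, and then take a majority vote over blocks.

Suppose first that some collection $\mathcal T$ of at most $t$ cells, each of positive mass, has total mass at least $1/100$. Consider the U-statistic with kernel
$$YY'\sum_{D\in\mathcal T}1\{X,X'\in D\}/\lambda(D).$$
Its mean is $v=\sum_{D\in\mathcal T}\int_D\mu^2d\lambda$. The kernel has second moment at most $t$, and its conditional mean given $(Y,X)$ has second moment $v$. So the variance is at most $4v/m+2t/\{m(m-1)\}$. We have $v=0$ under the null and $v\ge\alpha^2/100$ under each alternative. Chebyshev's inequality gives the test.

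Suppose now that there is no such collection. Then $\lambda(D_0)<1/100$. Distinct polynomials agree at fewer than $t$ points, so distinct $G_\pi$ overlap in mass below $1/100$. At most four $G_\pi$ can have mass at least $1/4$, because five would cover mass at least $5/4-10/100>1$.

If the true $G_\pi$ is one of these, then $E\,Y1_{G_\pi}(X)\ge\alpha/4$. If it is not, then $E\,Y1_{D_0^c}(X)\le-0.49\alpha$. These at most five means all vanish under the null. Reject if one of the corresponding sample means exceeds $\alpha/8$ in absolute value.

(b) Fix a density on each cell. Let $\lambda_\pi$ choose $D_0$ with probability $1/(4t)$. Otherwise let it choose $D_{a,\pi(a)+\xi}$, where $a$ is uniform and $\xi$ is an independent fair variable in $\{0,1\}$. Take $\pi$ uniform and $\lambda=\lambda_\pi$. Let $\mu$ be $0$ or $f_\pi$ according to an independent fair coin.

Consider the $t-1$ observed regressors together with the point of evaluation. Suppose that those outside $D_0$ have distinct first indices $a_i$. Then the $\pi(a_i)$ are independent and uniform, so the second indices are independent of the $\xi_i$. If also no observed regressor is in $D_0$, the responses are fair signs, independent of each other and of all the regressors, under either outcome of the coin. Its posterior is then fair.

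With probability at least $1-1/4-t^2/(2q)\ge1/2$, all $t$ points avoid $D_0$ and have distinct first indices. The two possible values of $\sigma^2$ then differ by $\alpha^2$. With probability at least $1/(8t)$, the observed points do so while the point of evaluation lies in $D_0$. The two possible values of $\mu$ then differ by $\Delta$. Both bounds follow. □

**Proof of Theorem 3.3.** We prove this theorem first because (a) is used below.

(a) Take a finite problem with property $(n,r)$ on $M=N+1$ sites, where $r=K_n$. Draw $n$ observations and a site of evaluation under uniform $w$. The $n+1$ sites are distinct with probability at least $1-n(n+1)/(2M)\ge1/2$, independently of the parameter. Given this event, the observations are distributed as a randomly chosen part of the responses at the other sites. Hence $r\ge\mathcal L/2$. Apply Lemma 3.1 with no initial pairs.

(b) In Lemma 3.7 take $t=N+1$ and $\alpha=\Delta=1/2$. Then $\sigma^2$ is the constant $1$ or the constant $3/4$, and the test chooses between them. □

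**Proof of Theorem 3.1.** Let $g$ be an estimator based on the first $N$ pairs, with maximal risk arbitrarily close to $U_N$. In Lemma 3.1(c) its values at the sites are fixed by the conditioning. They may therefore serve as the vector $g$ of Lemmas 3.4 and 3.6.

(b) Lemmas 3.1 and 3.6 give $U_{N+M}\le U_N/4+C\ell^pr$ for $M=\lceil Cn\ell^6\rceil$. Iterate $\lceil\ell\rceil$ times, starting from $U_0\le1$.

(a) If $\ell>n$, Theorem 3.3(a) applies. So assume $r\ge e^{-n}$. Lemma 3.1, (3.4) and Jensen's inequality give
$$U_{N+M}\le Cr+C(n/M)^2\,U_N^{\min(1,\,4/p)}\qquad(M\ge256n). \tag{3.8}$$
For $2\le p\le4$, let $M$ be a multiple of $n$ large enough that the coefficient of $U_N$ is at most $1/e$. Iterating $\lceil\ell\rceil$ times proves (a) in this case.

Now let $p>4$ and $\beta=2p/(p-4)$. With $M=N\ge256n$, Young's inequality turns (3.8) into
$$U_{2N}\le Cr+C(n/N)^\beta+2^{-\beta-1}U_N .$$
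Induction along $N=256\cdot2^jn$, together with monotonicity, yields
$$U_N\le C\{r+(n/N)^\beta\}\quad\text{for all }N\ge1 .$$
Since $(\gamma-1)\beta=\gamma$, we get $U_{\lceil n^\gamma\rceil}\le C(r+n^{-\gamma})$. This settles the case $r\ge n^{-\gamma}$.

Suppose $r<n^{-\gamma}$. Then some estimator based on $\lceil n^\gamma\rceil$ observations has fourth-power risk at most $C_1n^{-4\gamma/p}=C_1n^{\gamma-2}$, for all $\lambda$ and $\mu$. Form $m$ independent copies of it, where $m$ is the least odd integer above $32\ell$, and let $g$ be their pointwise median.

Call a copy good if its integrated fourth-power error is at most $8C_1n^{\gamma-2}$. By the inequalities of Markov and Hoeffding, at least $3m/4$ copies are good with probability at least $1-r$. On that event, at each $x$ at least $m/4$ good copies err by no less than $g$ does. Hence
$$\int(g-\mu)^4d\lambda\le32C_1n^{\gamma-2}.$$

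Given such a $g$, let $\Sigma$ be the sum of $(g-\mu)^4$ over $M$ new regressors. Its terms are independent and lie in $[0,1]$, where $e^z\le1+2z$. Therefore
$$P\big(\Sigma>2^{-13}M^2/n^2\big)\le\exp\big(64C_1Mn^{\gamma-2}-2^{-13}M^2/n^2\big)\le r$$
for $M=\lceil Cn^\gamma\ell\rceil$. Lemma 3.1 and (3.5) now give risk at most $Cr$ from $m\lceil n^\gamma\rceil+M\le Cn^\gamma\ell$ observations.

(c) Inequality (3.8) holds with $r=K_n+e^{-n}$. Take $M=N$ and $n=\lfloor\epsilon N\rfloor$, with $\epsilon>0$ small depending on $p$ and $s$. Then $U_{2N}\le O(N^{-s})+2^{-s-1}U_N$. Induction along powers of two and monotonicity finish the proof. □

**Proof of Theorem 3.2.** In Lemma 3.7 take $t=N+1$, $\Delta=1/2$ and
$$\alpha^2=\min\{1/4,\ C\sqrt t\,(\log n)/n\}. \tag{3.9}$$
Part (b) of that lemma gives the lower bound. If $\alpha=1/2$, the upper bound is trivial.

Otherwise the test errs with probability at most $2n^{-p}$, provided $C$ is large. Estimate $\mu$ by $\Delta1_{D_0}$ if the test rejects, and by zero if it does not. The risk is at most $\alpha^p+2n^{-p}$ for every known $\lambda$. □

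**Proof of Theorem 3.4.** We choose large $n_1<n_2<\cdots$ recursively. At stage $j$ put $n=n_j$, $t=N+1$ and $\Delta=\Delta_j=1/\log n$. For (a) take $\alpha$ from (3.9), and for (b) take $\alpha=\Delta$.

For large $n$, the test of Lemma 3.7 errs with probability at most $2n^{-p}$ in both cases. In (a) the estimator in the preceding proof has risk at most $C(\sqrt N\log n/n)^{p/2}$, while $U_N\ge c(\log n)^{-p}/N$. In (b) the choice between $1$ and $1-\Delta^2$ has risk at most $2n^{-p}$, while $U_N\ge c(\log n)^{-2p}$. The ratio of the lower to the upper bound tends to infinity in both cases. In (a) it is at least $c\log^6n$.

Multiply the $f_\pi$ of stage $j$ by distinct constants in $[1/2,1]$. Take these so close to one that the bounds change by at most a factor of two. This is possible because, at a fixed sample size, risks are continuous under uniform perturbations of $\mu$, uniformly in the estimator and in $\lambda$. Call the resulting set $\mathcal F_j$, and put
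$$\mathcal G_j=\{0\}\cup\mathcal F_1\cup\dots\cup\mathcal F_{j-1}.$$

Inductively, distinct members of $\mathcal G_j$ differ at every point by at least some $\delta_j>0$. Choose $n_j$ so large that $\Delta_j\le\delta_j/8$, which continues the induction, and so that $\Delta_j\le n_{j-1}^{-p-1}$ for $j>1$. Our model has $Y=\pm1$ and $\mu\in\bigcup_j\mathcal G_j$. It inherits the lower bound of every stage.

Suppose $\mu$ is uniformly within $\delta_j/8$ of some $g\in\mathcal G_j$. Then every other member of $\mathcal G_j$ has expected squared prediction error larger than that of $g$ by at least $\delta_j^2/2$. By Hoeffding's inequality, least squares over $\mathcal G_j$ selects $g$ except with probability $|\mathcal G_j|\exp(-cn_j\delta_j^4)$. This is at most $n_j^{-p}$ once $n_j$ is large.

At sample size $n_j$, use the selected function (or its variance $1-g^2$) if it is nonzero. Otherwise use the estimator of stage $j$. Members of earlier stages then have risk at most $n_j^{-p}$. For zero and for members of $\mathcal F_j$, the risk increases by at most $n_j^{-p}$. For members of later stages, the law of the sample is within total variation $n_j\Delta_{j+1}\le n_j^{-p}$ of its law at $\mu=0$, so their risk is at most $Cn_j^{-p}$. The upper bound of stage $j$ thus holds, up to a constant, for the whole model. □

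## 4. CONCLUDING REMARKS

Both risks compared here are worst cases over all densities of $X$. The theorems do not compare the two statisticians at one particular $\lambda$, or over densities bounded away from zero and infinity. The gain in Theorems 3.2 and 3.4(a) occurs for specially constructed classes, at risks between the parametric order $n^{-p/2}$ and $1/n$. For a fixed class we have shown it only along a subsequence of sample sizes.

The estimators behind the bounds on $U_N$ come from the minimax theorem and are not computational procedures. We do not claim that the logarithmic factors are best possible. The restriction $|\mu|\le1/2$ keeps the response probabilities away from zero, and the proofs use this.

Singh (1991) also estimated a third function, proportional to $\sigma^2/\phi$, where $\phi$ is the density of $X$. No comparison of the present kind can hold for it. When $\sigma^2\equiv1$ it is known exactly if $\lambda$ is known, and it is not otherwise.

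Several devices above are borrowed.

- The leave-one-out reduction goes back to Haussler et al. (1994).
- The argument for Theorem 3.3(a) is a birthday argument of the kind used by Dughmi and Pour (2026). The square-root saving in Theorem 3.3(b) parallels that of Kong and Valiant (2018), and here it holds against every $\lambda$ with a bounded response.
- Inequality (3.3) is a quadratic form of the "less noisy" order of Körner and Marton (1977); see Makur and Polyanskiy (2018).
- The fit in Lemma 3.6 adapts the minimum distance idea of Yatracos (1985).
- The use of random polynomials to hide information is due to Shamir (1979).

What appears to be new is the fourth-power comparison in Lemmas 3.3 and 3.4, its counterpart for $p<2$, and the resulting sharp exponent with its change at $p=4$.
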